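# Greedy Oriented Flows: Subquadratic Bounds for Bounded Loss and for Bounded Integral Capacities

Claude

*Autonomous unpublished manuscript*

**Abstract** The greedy algorithm for $\max\{\mathbf 1^Tx\mid l\le Ax\le u\}$, where $A$ is a $\{-1,0,1\}$-matrix with $m$ rows, repeatedly raises one variable as far as the constraints permit. Faigle, Kern and Peis proved that a fixed preference for short columns stops it after $m^2$ augmentations if the columns form a conformal system. We lower this bound with selection rules that inspect the current slacks.

For arbitrary real capacities, $O(m^{3/2}\sqrt\gamma\,\log(m\gamma))$ augmentations suffice on a conformal system of finite *loss* $\gamma$. The loss measures how much value is given up when many columns are uncrossed at once. It equals 1 for network paths, cuts, signed ring families and regular matroids. For integral data with $u-l\le U\mathbf 1$, every conformal system can be handled with $m+\lceil 2m\ln U\rceil$ augmentations, whatever its loss.

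We count augmentations only, not the work of selecting them. For systems of large loss with unrestricted capacities we do not improve the quadratic bound.

**Keywords** Greedy algorithm · Conformal system · Uncrossing · Max flow · Fractional packing

## 1 Introduction

Let $A$ be a $\{-1,0,1\}$-matrix without zero columns. Denote its row set by $E$, put $m=|E|$, and call its columns $P\in\mathcal P$ *paths*. Given capacities $l,u\in\mathbb R^E$, we study the oriented flow problem

$$\max\{\mathbf 1^Tx\mid l\le Ax\le u\}.\tag{1}$$

A path $P$ is *residual* at a feasible solution $x$ if $x_P$ can be increased. An *augmentation* increases $x_P$ by the largest feasible amount, which we call its *size*. The *greedy algorithm* starts at a feasible solution and augments until no residual path is left. For the $(s,t)$-paths of a network this is the method of Ford and Fulkerson. In general the final solution need not be optimal. Our concern is the number of augmentations.

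**Conformal Systems** Write $v\preceq v'$ if $v^+\le v'^+$ and $v^-\le v'^-$. Two paths *conform* if they have opposite signs in no row. Following Faigle, Kern and Peis [6], we call $\mathcal P$ *conformal* if any two non-conforming paths $P,Q$ admit conforming paths $P\wedge Q$ and $P\vee Q$ with

$$P\wedge Q+P\vee Q\preceq P+Q.\tag{2}$$

The main theorem of [6] bounds the number of augmentations for compatible preference orders on such systems. Applied to the shortest path preference, it gives the bound $m^2$ for all capacities [6, Theorem 2 and Corollary 1]. This order of growth is attained by that preference, even on sparse networks [7, 13]. We ask whether another choice of paths does better.

**The Loss** Condition (2) uncrosses two paths. The following parameter measures how well any number of paths can be uncrossed.

**Definition 1** The *loss* of $\mathcal P$ is the least $\gamma\ge1$ such that for every $x\in\mathbb R_+^{\mathcal P}$ there is some $y\in\mathbb R_+^{\mathcal P}$ with

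$$\sum_P y_PP^+\le(Ax)^+,\qquad \sum_P y_PP^-\le(Ax)^-,\qquad \mathbf 1^Ty\ge\mathbf 1^Tx/\gamma .$$

If there is no such number, the loss is infinite.

**Our Results** Our main result, Theorem 2 in Sect. 4, concerns conformal systems of finite loss $\gamma$. For all real capacities and every feasible start, the paths can be selected so that the greedy algorithm stops after

$$O\big(m^{3/2}\sqrt\gamma\,\log(m\gamma)\big)$$

augmentations. This is $o(m^2)$ whenever $\gamma=o(m/\log^2m)$. In Sect. 2 we show that $\gamma=1$ for the types of path systems treated in [6] and for all systems composed from them. With $\gamma$ in place of $\sqrt\gamma$, the bound holds even without conformality (Corollary 1).

Section 3 makes no assumption on the loss. If the data are integral and $u-l\le U\mathbf 1$, then $m+\lceil2m\ln U\rceil$ augmentations suffice on every conformal system (Theorem 1). This is $O(m\log m)$ for polynomially bounded capacities.

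Both results leave the greedy step as it is. However, they replace the fixed preference order of [6] by rules that depend on the current slacks. As in [6], the cost of selecting a path is not counted, and we know no efficient implementation of the rule in Sect. 4.

**Related Results** On networks, the widest path rule of Edmonds and Karp [4] already gives a bound of order $m\log(mU)$. Queyranne [11] showed that this rule need not terminate for real capacities. Theorem 1 carries the bound over to systems that have no max-flow min-cut theorem.

Much is known when the admissible directions are all circuits of a linear space. De Loera, Hemmecke and Lee [3] and Ekbatani, Natura and Végh [5] analyse steepest descent. Dadush, Koh, Natura and Végh [2] construct short circuit walks by decomposing the difference to a fixed optimal solution. Natura [9] extended this approach to all linear programs; see also [1]. For totally unimodular matrices whose rank and corank are both of order $m$, the bounds of [2] and [9] are $O(m^2\log m)$.

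These walks rely on the target remaining reachable after every step. In a conformal system a single augmentation may put all optimal solutions out of reach, as the first example in [6, Sect. 1] shows. We therefore use no target. Instead, we compare the current solution with a later solution of the same run.

Two ingredients are borrowed. Our dead constraints are the abundant arcs of Orlin [10], and they correspond to the large coordinates in [2]. Augmenting along the heaviest member of a decomposition is the device of [2].

## 2 Packings and the Loss of a Path System

Problem (1) has $n=2m$ *constraints*, an upper and a lower bound for each row. We describe a feasible solution by its slack vector $r=(u-Ax,\ Ax-l)\in\mathbb R^n_+$. Constraint $a$ is *tight* if $r_a=0$.

Put $\hat P=(P,-P)$, and let $\hat A$ be the matrix with these columns. An augmentation of size $\varepsilon$ along $P$ turns $r$ into $r-\varepsilon\hat P$. We say that $P$ *uses* $a$ if $\hat P_a=1$ and *relaxes* $a$ if $\hat P_a=-1$. Thus $P$ relaxes $a$ exactly when it uses the opposite bound $\bar a$ of the same row. A path is residual exactly when it uses no tight constraint.

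A *packing* in $r\in\mathbb R^n_+$ is a vector $y\in\mathbb R^{\mathcal P}_+$ with $\sum_Py_P\hat P^+\le r$. Its *value* is $\mathbf 1^Ty$. It is *conforming* if the paths in its support conform pairwise. By linear programming duality, the largest value of a packing is

$$\nu(r)=\min\{w^Tr\mid w\ge0,\ w^T\hat P^+\ge1\text{ for all }P\in\mathcal P\}.\tag{3}$$

The greedy algorithm stops exactly when $\nu(r)=0$. Definition 1 says that

$$\nu\big((\hat Ax)^+\big)\ge\mathbf 1^Tx/\gamma\qquad\text{for all }x\ge0.\tag{4}$$

### 2.1 Examples

**Exact Uncrossing** Suppose that (2) can always be satisfied with equality. Then $\gamma=1$. To see this, fix $x\ge 0$. Among all $y\ge0$ with $Ay=Ax$ and $\mathbf 1^Ty=\mathbf 1^Tx$, choose one that minimizes $\sum_Py_P\|P\|_1$. If its support contained a non-conforming pair $P,Q$, moving weight to $P\wedge Q$ and $P\vee Q$ would decrease this sum. So the support conforms pairwise, and $y$ is as required.

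This covers all $\{0,1\}$-matrices. It also covers the oriented cuts of a family of vertex sets closed under union and intersection, and signed ring families, provided the zero vector is not a member.

**Regular Matroids** Let $M$ be totally unimodular with column set $E\cup\{e^*\}$. Let $\mathcal P$ consist of the signed circuits of $\ker M$ with entry $+1$ at $e^*$, restricted to $E$. This system is conformal [6, Sect. 4.1], and network paths are a special case.

For $x\ge0$, the vector $(Ax,\mathbf 1^Tx)$ lies in $\ker M$. It is therefore a nonnegative combination of signed circuits that agree with it in sign [12]. The circuits through $e^*$ have total coefficient $\mathbf 1^Tx$. Hence $\gamma=1$.

**Compositions** Let $\mathcal P_1,\dots,\mathcal P_q$ be conformal systems of loss at most $\gamma$ on disjoint row sets. Let $\mathcal H$ be any family of nonempty subsets of $\{1,\dots,q\}$. Consider all sums $\sum_{i\in H}P_i$ with $H\in\mathcal H$ and $P_i\in\mathcal P_i$. They form a conformal system, since two such sums can be uncrossed block by block.

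The loss of this system is at most $\gamma$. Given $x\ge0$, let $x_H$ be the weight of the paths of type $H$. Block $i$ carries flow of value $v_i=\sum_{H\ni i}x_H$. If $v_i>0$, Definition 1 gives a probability distribution $p_i$ on $\mathcal P_i$ such that $(v_i/\gamma)p_i$ satisfies the two packing inequalities in block $i$. Now give the path $\sum_{i\in H}P_i$ the weight $(x_H/\gamma)\prod_{i\in H}p_i(P_i)$.

**Two Independent Conditions** Conformality does not imply finite loss. Take the six unit vectors of $\mathbb R^6$ together with

$$(1,1,-1,-1,0,0),\qquad(0,0,1,1,-1,-1),\qquad(-1,-1,0,0,1,1).$$

The sum of any non-conforming pair has two positive entries, so the system is conformal. The three displayed paths sum to zero, so the loss is infinite.

Conversely, the paths $(1,1,0)$, $(1,0,1)$, $(0,1,-1)$ do not form a conformal system. Their loss is 2, because the only non-conforming pair sums to the first path.

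### 2.2 The Remaining Value

Let $\gamma$ be finite. The value that can still be gained by raising variables is

$$F(r)=\max\{\mathbf 1^Tx\mid x\ge0,\ \hat Ax\le r\}.$$

Constraint $a$ is *dead* at $r$ if $r_a>F(r)$, and *alive* otherwise. Tight constraints are alive.

**Lemma 1** *Let $\mathcal P$ have finite loss $\gamma$, and let augmentations of total size $G$ lead from $r$ to $r'$. Then*

1. *$\nu(r)\le F(r)\le\gamma\,\nu(r)$;*
2. *$F(r')\le F(r)-G$;*
3. *$\nu(r)\le\nu(r')+nG$;*
4. *a constraint that is dead at $r$ is dead at $r'$.*

*Proof* A packing $y$ in $r$ satisfies $\hat Ay\le r$. Conversely, $\hat Ax\le r$ implies $(\hat Ax)^+\le r$, so (4) applies. This proves the first statement. For the second, add the augmentations to an optimal solution for $F(r')$.

Since the matrix is ternary, $r'\ge r-G\mathbf 1$. Together with the second statement, this gives the fourth. Finally, (3) has an optimal solution $w\le\mathbf 1$ for $r'$, because entries above 1 can be lowered to 1. Hence $\nu(r)\le w^Tr\le\nu(r')+nG$. $\square$

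## 3 Running Time for Integral Capacities

We begin with the following rule.

**(H)** Take a basic optimal packing $y$ in the current slack vector, and augment along a path $P$ with largest $y_P$.

An augmentation relaxes constraints and so might increase $\nu$. Conformality prevents this for the paths chosen by (H).

**Lemma 2** *Let $\nu(r)>0$. The augmentation chosen by (H) has size $\varepsilon\ge\nu(r)/n$. If $\mathcal P$ is conformal, the new slack vector $r'$ satisfies*

$$\nu(r')\le\nu(r)-\varepsilon\le(1-1/n)\,\nu(r).$$

*Proof* A basic packing has at most $n$ nonzero entries. Hence $\varepsilon\ge y_P\ge\nu(r)/n$.

Let $w$ be optimal in (3). Since $r\ge0$, we may assume that no coordinate of $w$ can be lowered without losing feasibility. Complementary slackness gives $w^T\hat P^+=1$.

Suppose that $P$ relaxes a constraint $a$ with $w_a>0$. By the minimality of $w$, some path $Q$ uses $a$ and has $w^T\hat Q^+=1$. Then $P$ and $Q$ do not conform. Put $R=P\wedge Q$ and $S=P\vee Q$. These two paths conform, and $P$ and $Q$ cancel at $a$. So (2) yields

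$$\hat R^++\hat S^+=(\hat R+\hat S)^+\le(\hat P+\hat Q)^+\le\hat P^++\hat Q^+-e_a,$$

where $e_a$ is the unit vector of $a$. Multiplying by $w$ gives $2\le2-w_a$, a contradiction.

Thus $w^T\hat P=w^T\hat P^+=1$, and $\nu(r')\le w^T(r-\varepsilon\hat P)=\nu(r)-\varepsilon$. $\square$

**Theorem 1** *Let $\mathcal P$ be conformal. Suppose that $l$, $u$ and the initial flow $Ax_0$ are integral and that $u-l\le U\mathbf 1$ with $U\ge1$. Under rule (H), the greedy algorithm stops after at most $m+\lceil2m\ln U\rceil$ augmentations.*

*Proof* Every path uses some constraint, so initially $\nu(r)\le\mathbf 1^Tr\le mU$. By Lemma 2, we have $\nu\le m$ after at most $\lceil n\ln U\rceil$ augmentations. All slacks remain integral, so each further augmentation has size at least 1. By Lemma 2 again, it lowers $\nu$ by at least 1. $\square$

The identity matrix with $l=0$, $u=\mathbf 1$ and $x_0=0$ shows that the bound is exact for $U=1$.

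*Remark* Suppose that an oracle minimizes nonnegative linear functions of $\hat P^+$ over $\mathcal P$. This is a separation oracle for (3), so for rational data the ellipsoid method carries out (H) in polynomial time [8].

## 4 Running Time for Arbitrary Capacities

Throughout this section $\mathcal P$ has finite loss $\gamma$, and up to Theorem 2 it is also conformal.

Every augmentation makes a constraint tight. A run can therefore be long only if tight constraints are reopened many times. We limit the reopenings by a budget and double the budget when progress is slow. The point of the analysis is that a large budget is reached only if many constraints are about to die.

### 4.1 Rounds

Let $\Phi$ denote the number of constraints that are not tight. The *price* of a packing in $r$ is the number of tight constraints that are relaxed by at least one path of its support.

A *round with budget $k$* chooses a packing $y$ of maximum value among the conforming packings of price at most $k$. It then augments along residual paths in the support of $y$, in any order, until none of them is residual. If $y=0$, the round is empty.

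**Lemma 3** *Consider a round with budget $k$ and packing $y$. Suppose that $b$ constraints become tight in it and that its augmentations have total size $\varphi$. Then the round has at most $b$ augmentations, it increases $\Phi$ by at most $k-b$, and*

$$\mathbf 1^Ty\le b\varphi .$$

*Proof* The support of $y$ conforms pairwise, so no constraint is both used and relaxed during the round. Each augmentation thus produces a new tight constraint that stays tight until the round ends. At most $k$ constraints cease to be tight. This proves the first two claims.

At the start of the round, no path in the support uses a tight constraint. At its end, each of them uses one of the $b$ newly tight constraints. These had slack at most $\varphi$ at the start. Adding their packing inequalities gives $\mathbf 1^Ty\le b\varphi$. $\square$

We call the round *costly* if $b\le2k$. In particular, an empty round is costly. Every round that is not costly decreases $\Phi$.

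### 4.2 Phases

Put

$$B=2n\gamma,\qquad K=\sqrt{n/\gamma},\qquad t_k=1+\lceil12k\gamma\ln B\rceil .$$

The algorithm performs *phases* as long as $F(r)>0$. By Lemma 1, this is as long as a residual path exists. A phase starts with $F_0=F(r)$ and $k=0$ and proceeds as follows.

1. Perform rounds with budget $k$ until $t_k$ of them have been costly.
2. Replace $k$ by $\max\{1,2k\}$. If $k\le K$, return to Step 1.
3. Augment according to (H).

Before each round, and before each augmentation in Step 3, we test whether $F(r)\le F_0/B^2$. If so, the phase ends.

Every phase is finite. Indeed, there are finitely many costly rounds, and all other rounds decrease $\Phi$. Step 3 starts with $\nu\le F_0$. By Lemmas 1 and 2, it ends after at most

$$\lceil n\ln(\gamma B^2)\rceil\le3n\ln B\tag{5}$$

augmentations.

Fix a phase. Its *horizon* is the end of the next phase, or its own end if the algorithm stops there. The slack vector $r^*$ at the horizon satisfies

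$$F(r^*)\le F_0/B^4 .\tag{6}$$

Let $d$ be the number of constraints that are alive at the start of the phase and dead at its horizon. The algorithm does not know $d$. The next lemma shows that budget $d$ would nevertheless be sufficient throughout the phase.

**Lemma 4** *Let $r$ be the slack vector at the start of a round of the phase. Let $G$ be the total size of all augmentations from that moment to the horizon. Then*

$$F_0/B^3<G\le F_0,$$

*and there is a conforming packing in $r$ of price at most $d$ and value at least $G/(2\gamma)$.*

*Proof* The upper bound on $G$ follows from Lemma 1. The phase has not ended, so $F(r)>F_0/B^2$. Lemma 1, inequality (6) and $B^2\ge2\gamma$ give

$$nG\ \ge\ \nu(r)-\nu(r^*)\ >\ \frac{F_0}{\gamma B^2}-\frac{F_0}{B^4}\ \ge\ \frac{F_0}{2\gamma B^2}.$$

Hence $G>F_0/B^3$.

Put $g=r-r^*$. The augmentations up to the horizon express $g$ as $\hat Ax$ with $x\ge0$ and $\mathbf 1^Tx=G$. By (4), there is a packing $y$ in $g^+$ of value at least $G/\gamma$. It is a packing in $r$, since $g^+\le r$. It is conforming, since $g_{\bar a}=-g_a$ for every constraint $a$.

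The paths that relax a constraint $a$ all use $\bar a$. Their total weight in $y$ is therefore at most

$$g^+_{\bar a}=(r^*_a-r_a)^+\le r^*_a .$$

If $a$ is alive at the horizon, this is at most $F(r^*)$. Delete from $y$ every path that relaxes a constraint alive at the horizon. By (6), the value drops by at most

$$nF(r^*)\le\frac nB\cdot\frac{F_0}{B^3}<\frac G{2\gamma}.$$

Finally, let $a$ be tight at $r$ and relaxed by one of the remaining paths. Then $a$ is dead at the horizon. It is alive at $r$, and hence it was alive at the start of the phase by Lemma 1. There are at most $d$ such constraints. $\square$

**Lemma 5** *If $k\ge d$, the phase has fewer than $t_k$ costly rounds with budget $k$. Consequently $k\le2d$ throughout the phase, and Step 3 is reached only if $K<2d$.*

*Proof* Consider a costly round with budget $k\ge d$, and define $G$ at its start as in Lemma 4. The packing of that lemma is admissible for the round. So Lemma 3 gives

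$$\frac G{2\gamma}\le\mathbf 1^Ty\le2k\varphi .$$

For $k=0$ this is impossible, because $G>0$.

For $k\ge1$, the round reduces $G$ by $\varphi\ge G/(4k\gamma)$, and no other round increases $G$. After $t_k-1$ costly rounds we would have

$$G\le F_0\exp\Big(-\frac{t_k-1}{4k\gamma}\Big)\le F_0/B^3 .$$

By Lemma 4, no further round of the phase can then begin.

Thus Step 2 is executed only when $k<d$. The new value $\max\{1,2k\}$ is then at most $2d$. $\square$

### 4.3 The Number of Augmentations

**Theorem 2** *Let $\mathcal P$ be a conformal system of finite loss $\gamma$ on $m$ rows. For all capacities $l,u\in\mathbb R^E$ and every feasible start, the greedy algorithm with the rule of Sect. 4.2 stops after*

$$O\big(m^{3/2}\sqrt\gamma\,\log(m\gamma)\big)$$

*augmentations. In particular, $O(m^{3/2}\log m)$ augmentations suffice for every conformal system of loss 1.*

*Proof* Define the *charge* of a part of the run as its number of augmentations plus twice the increase of $\Phi$ during it.

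By Lemma 3, a round with budget $k$ has charge at most $b+2(k-b)=2k-b$. This is negative unless the round is costly, and it is always at most $2k$. In particular, no round with budget 0 has positive charge.

Consider a phase with parameter $d$. By Lemma 5, its positive budgets are powers of two not exceeding $\min\{2d,K\}$. For $k\ge1$ we have $t_k=O(k\gamma\ln B)$. So all rounds of the phase together have charge at most

$$\sum_k2k\,t_k=O\big(\gamma\min\{2d,K\}^2\ln B\big)=O(\gamma Kd\ln B).\tag{7}$$

If Step 3 is reached, then $K<2d$. By (5), its charge is at most

$$3n\ln B+2n=O\big((n/K)\,d\ln B\big).\tag{8}$$

Since $\gamma K=n/K=\sqrt{n\gamma}$, the phase has charge $O(d\sqrt{n\gamma}\ln B)$. If $d=0$, its charge is not positive.

A constraint dies at most once, by Lemma 1. It is then counted only in the parameter $d$ of the phase in which it dies and in that of the preceding phase. So the parameters of all phases sum to at most $2n$.

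Because $0\le\Phi\le n$, the number of augmentations in any initial sequence of phases exceeds their total charge by at most $2n$. This number is therefore $O(n\sqrt{n\gamma}\ln B)$. Every phase contains an augmentation, so the algorithm stops within this bound. $\square$

Conformality entered the proof only through the length of Step 3. We can drop it at a modest price.

**Corollary 1** *Let $A$ be any $\{-1,0,1\}$-matrix without zero columns whose columns have finite loss $\gamma$. For all real capacities and every feasible start, the paths can be selected so that the greedy algorithm stops after $O(m^{3/2}\gamma\log(m\gamma))$ augmentations.*

*Proof* Use the rule of Sect. 4.2 with $K=\sqrt n$. By Lemma 1 and the first statement of Lemma 2, each augmentation in Step 3 lowers $F$ by at least $F/(n\gamma)$. So Step 3 takes $O(n\gamma\ln B)$ augmentations. Lemmas 3–5 remain valid, and the bound (8) is multiplied by $O(\gamma)$. Both (7) and (8) now become $O(\gamma\sqrt n\,d\ln B)$, and the proof concludes as before. $\square$

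## 5 Open Problems

The main question is whether the loss can be removed from Theorem 2. Does every conformal system admit a greedy run with $o(m^2)$ augmentations for all real capacities? By Theorems 1 and 2, a counterexample needs loss $\Omega(m/\log^2m)$. If its data are integral, it also needs exponentially large capacities.

For loss 1 we have no superlinear lower bound, so the exponent $3/2$ may not be the right one. It would also be interesting to obtain the bound of Theorem 2 with an efficiently computable rule, or with a preference order that is fixed before the run begins.
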